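# Monotonic Improvement for Model-Augmented Actor-Critic: Summing over Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Clavera, Fu and Abbeel (2020) bound the return that is lost when a policy gradient step uses a learned model and Q-function in place of the true ones. We give a short, self-contained proof based on two uses of the product rule. The pathwise gradient is a sum of products of Jacobians, so its error constants are partial derivatives of one polynomial. The density of a trajectory is a product of policy densities, so the return is Lipschitz in the parameters. The theorem is false as printed: it contains an extra factor of the step size, and it ignores errors in the predicted states. We give a counterexample for each defect and prove the theorem with these two corrections.

## 1 Introduction

A differentiable model of the environment lets an agent compute policy gradients by backpropagation. Model-augmented actor-critic (MAAC), due to Clavera et al. (2020), differentiates $H$ simulated steps followed by a learned Q-function. The resulting parameters $\hat\theta$ differ from the parameters $\theta$ that the true dynamics and Q-function would give. Theorem 4.1 of that paper compares their average returns, and is printed as

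$$
J(\hat\theta)\ \ge\ J(\theta)-\frac{2\alpha r_{\max}}{1-\gamma}\,\alpha c_3\big(\epsilon_f c_1(H)+\epsilon_Q c_2(H)\big). \tag{1}
$$

Here $\alpha$ is the step size, and $\epsilon_f$ and $\epsilon_Q$ are the errors in the derivatives of the model and the Q-function.

The published argument solves a recursion for the difference between the sensitivities of two rollouts. It then passes through the KL-divergence, the total variation distance, and the discounted state marginals. *Can the return be bounded without these intermediate quantities?*

We show that it can. The gradient and the trajectory density are both built from products, and it suffices to change one factor at a time.

The statement needs two corrections, because (1) is false for two independent reasons (Proposition 5.1). The second factor of $\alpha$ is a misprint, as the original proof also yields only one. More seriously, a model can have exact derivatives and still predict the wrong states, where the reward has a different gradient. Our main result is (1) with a single $\alpha$, and with $\epsilon_f$ bounding the one-step prediction error as well. We also prove a version that keeps the original meaning of $\epsilon_f$ and displays the missing term.

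## 2 Related Work

**Gradient Error in Learned Models.** Heess et al. (2015) train stochastic policies by differentiating a learned model. The error analysis of Clavera et al. (2020) uses a recursion on sensitivities, as do those of Zhang et al. (2023) and PianoDream (2026, Appendix B). The relevance of prediction error is known: it enters the bias bound of Guan et al. (2021), and Li et al. (2022) control both prediction and derivative error. Zhang and Zou (2026, Proposition 4.7) bound the effect of the critic by a geometric sum like our $c_2$. Our argument treats all sources of error in one inequality.

**Computational Graphs.** Writing a derivative as a sum over paths goes back at least to Bauer (1974). Perturbing a matrix product one factor at a time is standard in numerical analysis (Higham, 2002). We apply these two devices to the graph of MAAC.

**Policy Improvement Bounds.** Clavera et al. (2020) follow Kakade and Langford (2002) and Schulman et al. (2015) in comparing returns through a distance between policies. We use the likelihood-ratio identity instead (Williams, 1992; Baxter and Bartlett, 2001). Deriving regularity of the return from moments of the score is a known technique (Papini et al., 2019; Yuan et al., 2022), and we claim no novelty for Lemma 4.2 itself. Our contribution is the shorter route to the theorem, together with the counterexamples.

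## 3 Background

### 3.1 Reinforcement Learning

States $s$ and actions $a$ are Euclidean vectors, and $x=(s,a)$. Matrices carry the operator norm, and gradients are row vectors. The initial state has law $p_0$, the reward satisfies $|r|\le r_{\max}$, and $\gamma\in(0,1)$. The average return of the policy $\pi_\theta$ in the true environment is

$$
J(\theta)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E[r(x_t)].
$$

This is the mean reward under the discounted marginal, which is the quantity compared in the original proof. For the unnormalized return, divide $c_3$ by $1-\gamma$ throughout. A finite time horizon only removes terms from the sum in Appendix A.2.

### 3.2 Pathwise Gradients

With independent noise variables $\eta_t$ and $\xi_t$, a rollout is generated by

$$
x_t=g(s_t,\theta;\eta_t),\qquad s_{t+1}=f(x_t;\xi_t),
$$

where $g$ appends the sampled action to the state. The model rollout $\hat x_t$ uses $\hat f$ in place of $f$, with the same initial state and the same noise. We omit the noise from the notation. A pathwise gradient is a derivative in $\theta$ with the initial state and the noise held fixed.

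## 4 Policy Improvement via the Product Rule

We first bound the error in the gradient, and then its effect on the return.

### 4.1 The Objective and Its Gradient Error

Let $\theta_o$ be the current parameters, $Q$ the Q-function of $\pi_{\theta_o}$, and $\hat Q$ its approximation. The exact and learned objectives, which we take to be finite, are

$$
J_H(\theta)=\mathbb E\Big[\sum_{t<H}\gamma^t r(x_t)+\gamma^H Q(x_H)\Big],\qquad
\hat J_H(\theta)=\mathbb E\Big[\sum_{t<H}\gamma^t r(\hat x_t)+\gamma^H \hat Q(\hat x_H)\Big].
$$

As in the original proof, the functions $Q$ and $\hat Q$ do not vary with $\theta$. Let $G$ and $\hat G$ be the pathwise gradients at $\theta_o$ of the two bracketed expressions. Parameters range over an open convex set $\Theta$, which may be the whole space.

**Assumption 1.** For each value of the noise, $f,\hat f,Q,\hat Q,r,g$ are continuously differentiable, and

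$$
\|\nabla f\|,\|\nabla\hat f\|\le L_f,\quad
\|\nabla Q\|,\|\nabla\hat Q\|\le L_Q,\quad
\|\nabla r\|\le L_r,\quad
\|\partial_s g\|\le L_s,\quad
\|\partial_\theta g\|\le L_\theta .
$$

Clavera et al. (2020) state only that the gradients are Lipschitz, but their proof also relies on bounded first derivatives.

The table lists the Jacobians along the true rollout at $\theta_o$. A hat denotes the counterpart along the model rollout, computed with $\hat f$ and $\hat Q$. The last column names an almost sure bound on the norm of the difference between the two.

| Jacobian | Norm bound | Error bound |
|---|---|---|
| $F_t=\nabla f(x_t)$, $t<H$ | $L_f$ | $\epsilon_f$ |
| $R_H=\nabla Q(x_H)$ | $L_Q$ | $\epsilon_Q$ |
| $R_t=\nabla r(x_t)$, $t<H$ | $L_r$ | $\epsilon_0$ |
| $P_t=\partial_s g(s_t,\theta_o)$, $t\le H$ | $L_s$ | $\epsilon_0$ |
| $B_t=\partial_\theta g(s_t,\theta_o)$, $t\le H$ | $L_\theta$ | $\epsilon_0$ |

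The errors $\epsilon_f$ and $\epsilon_Q$ are those of the original paper. The error $\epsilon_0$ arises because the reward and the policy are evaluated at different states in the two rollouts. The original calculation tacitly sets it to zero.

Put $\ell_t=L_r$ for $t<H$ and $\ell_H=L_Q$, and define the polynomial

$$
\Phi(L_f,L_Q,L_r,L_s,L_\theta)=\sum_{0\le k\le t\le H}\gamma^t\,\ell_t\,(L_sL_f)^{t-k}L_\theta .
$$

**Lemma 4.1 (Gradient Error).** *Under Assumption 1, almost surely*

$$
\|G-\hat G\|\le \epsilon_f c_1(H)+\epsilon_Q c_2(H)+\epsilon_0 c_0(H),
$$

*where*

$$
c_1=\frac{\partial\Phi}{\partial L_f},\qquad
c_2=\frac{\partial\Phi}{\partial L_Q},\qquad
c_0=\frac{\partial\Phi}{\partial L_r}+\frac{\partial\Phi}{\partial L_s}+\frac{\partial\Phi}{\partial L_\theta}.
$$

The proof is in Appendix A.1.

Write $L=L_sL_f$. Then $c_2=\gamma^HL_\theta\sum_{n=0}^HL^n$, so the influence of the critic vanishes as $H\to\infty$ if $\gamma L<1$. If $\gamma L>1$, then $c_2=O((\gamma L)^H)$ and $c_0,c_1=O(H(\gamma L)^H)$.

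### 4.2 Monotonic Improvement

To pass from parameters to returns, we use a bound on the Fisher information of the policy.

**Assumption 2.** The policy has a positive density $\pi_\theta(a|s)$ with respect to a fixed $\sigma$-finite measure $da$. The density is continuously differentiable in $\theta$, and for all $s$, $v$ and $\theta\in\Theta$,

$$
\mathbb E_{a\sim\pi_\theta(\cdot|s)}\big[(v\cdot\nabla_\theta\log\pi_\theta(a|s))^2\big]\le\lambda\|v\|^2 .
$$

Set $c_3=\sqrt\lambda/2$. The original proof uses this bound in the form $D_{\mathrm{KL}}\le\tilde c\,\|\theta-\hat\theta\|^2$ for nearby parameters. That corresponds to $\lambda=2\tilde c$, so our $c_3$ equals its constant $\sqrt{\tilde c/2}$.

**Lemma 4.2 (Return Bound).** *Under Assumption 2, for all $\theta,\theta'\in\Theta$,*

$$
|J(\theta')-J(\theta)|\le\frac{2r_{\max}}{1-\gamma}\,c_3\,\|\theta'-\theta\| .
$$

The proof is in Appendix A.2. Applying this bound to the two updates gives the main result.

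**Theorem 4.1 (Monotonic Improvement).** *Let Assumptions 1 and 2 hold. Let $\alpha>0$ be any step size for which $\theta=\theta_o+\alpha\nabla J_H(\theta_o)$ and $\hat\theta=\theta_o+\alpha\nabla\hat J_H(\theta_o)$ lie in $\Theta$.*

*(i) The returns satisfy*

$$
J(\hat\theta)\ge J(\theta)-\frac{2r_{\max}}{1-\gamma}\,\alpha c_3\big(\epsilon_f c_1(H)+\epsilon_Q c_2(H)+\epsilon_0c_0(H)\big).
$$

*(ii) Suppose also that $(\nabla r)\circ g$, $\partial_sg$ and $\partial_\theta g$ are $M$-Lipschitz in $s$ at $\theta_o$. Choose $\epsilon_f$ so that it also bounds $\|\hat f(x_t)-f(x_t)\|$ for $t<H$. Then*

$$
J(\hat\theta)\ge J(\theta)-\frac{2r_{\max}}{1-\gamma}\,\alpha c_3\big(\epsilon_f\,\bar c_1(H)+\epsilon_Q\,c_2(H)\big),
\qquad \bar c_1=c_1+Mc_0\sum_{n=0}^{H-1}L^n .
$$

The proof is in Appendix A.3.

Part (ii) is the corrected form of (1). Its smoothness hypothesis holds in the original setting, where $f$, $Q$ and the policy have bounded, Lipschitz derivatives. The reward inherits this property from the Bellman equation $r(x)=Q(x)-\gamma\,\mathbb E[Q(g(f(x),\theta_o))]$.

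Our gradient estimates treat one value of the noise at a time. The constants of Assumption 1, the constant $M$ and the errors may therefore depend on the noise, provided they have finite moments of all orders. The penalty is then replaced by its expectation. This allows for Gaussian models and policies with learned variances, whose Jacobians grow linearly in the noise.

## 5 Results

Two questions remain: 1) Which steps of the earlier proofs have been removed? 2) Are both corrections to the statement needed?

### 5.1 Comparison with Earlier Proofs

The original gradient estimate posits an exponential bound on the sensitivities $\nabla_\theta x_t$. It then solves a recursion for $\nabla_\theta\hat x_t-\nabla_\theta x_t$ and estimates the reward and critic terms separately. The analyses of Zhang et al. (2023) and PianoDream (2026) retain such a recursion. Appendix A.1 replaces these steps with one telescoping identity and estimates no sensitivity.

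The original return estimate uses a Taylor expansion of the KL-divergence, Pinsker's inequality, and a comparison of discounted state marginals. Appendix A.2 replaces these with the product rule and Cauchy–Schwarz. It obtains the same constant without third-order smoothness or a small step.

The only recursive estimate left is the scalar one in Appendix A.3. It controls the term that the original proof omits.

### 5.2 Ablations

We undo each correction in turn.

**Proposition 5.1 (Both Corrections Are Needed).** *There are examples satisfying Assumptions 1 and 2, in which $f,\hat f,Q,\hat Q,r,g$ have bounded derivatives of all orders, with the following properties.*

*(a) In the first, the derivative errors $\epsilon_f$ and $\epsilon_Q$ are zero, but $J(\hat\theta)<J(\theta)$ for all small $\alpha>0$.*

*(b) In the second, $\hat f=f$, but $J(\theta)-J(\hat\theta)=C\alpha+o(\alpha)$ with $C>0$.*

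The proof is in Appendix A.4.

By (a), no choice of constants makes (1) true with the original definition of the errors. By (b), the factor $\alpha^2$ is impossible with constants independent of $\alpha$, even for a perfect model.

## 6 Conclusion

The improvement bound for MAAC follows from the product rule, applied once to Jacobians along paths and once to policy densities along trajectories. The resulting penalty is linear in the step size and has explicit constants. It must account for errors in the model's predictions as well as in its derivatives.

## A Appendix

### A.1 Proof of Lemma 4.1

Fix the initial state and the noise. By the chain rule, $\nabla_\theta x_0=B_0$ and $\nabla_\theta x_t=B_t+P_tF_{t-1}\nabla_\theta x_{t-1}$. Hence

$$
G=\sum_{0\le k\le t\le H}\gamma^t\,R_t\,(P_tF_{t-1})\cdots(P_{k+1}F_k)\,B_k ,
$$

where the middle product is empty for $k=t$. The same formula with hats gives $\hat G$.

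Write one of these products as $A_1\cdots A_m$. Let $b_j$ and $e_j$ be the norm bound and the error bound that the table assigns to $A_j$. The telescoping identity

$$
A_1\cdots A_m-\hat A_1\cdots\hat A_m=\sum_{j=1}^m\hat A_1\cdots\hat A_{j-1}(A_j-\hat A_j)A_{j+1}\cdots A_m
$$

bounds the norm of the difference by

$$
\sum_j e_j\prod_{i\ne j}b_i=\frac{d}{dh}\Big|_{h=0}\prod_j(b_j+he_j).
$$

The monomials $\prod_jb_j=\ell_t(L_sL_f)^{t-k}L_\theta$, weighted by $\gamma^t$, sum to $\Phi$. Therefore

$$
\|G-\hat G\|\le\frac{d}{dh}\Big|_{h=0}\Phi\big(L_f+h\epsilon_f,\ L_Q+h\epsilon_Q,\ L_r+h\epsilon_0,\ L_s+h\epsilon_0,\ L_\theta+h\epsilon_0\big),
$$

and the right side equals $\epsilon_fc_1+\epsilon_Qc_2+\epsilon_0c_0$. ∎

### A.2 Proof of Lemma 4.2

Let $v=\theta'-\theta$. For $u\in[0,1]$, let $\mathbb E_u$ denote expectation under $\pi_{\theta+uv}$. The law of $(x_0,\dots,x_t)$ has density

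$$
w_u=\prod_{k=0}^t\pi_{\theta+uv}(a_k|s_k)
$$

with respect to $\nu=p_0(ds_0)\,da_0\prod_{k=1}^t\Pr(ds_k|x_{k-1})\,da_k$, which does not depend on $u$. The product rule gives

$$
\partial_uw_u=w_u\sum_{k=0}^t v\cdot\nabla_\theta\log\pi_{\theta+uv}(a_k|s_k).
$$

By Cauchy–Schwarz and Assumption 2, each term of this sum has mean absolute value at most $\sqrt\lambda\,\|v\|=2c_3\|v\|$ under $\mathbb E_u$. The fundamental theorem of calculus and Tonelli's theorem now give

$$
\big|\mathbb E_1r(x_t)-\mathbb E_0r(x_t)\big|\le r_{\max}\int_0^1\!\!\int|\partial_uw_u|\,d\nu\,du\le 2(t+1)\,r_{\max}c_3\|v\| .
$$

Multiply by $(1-\gamma)\gamma^t$ and sum over $t$, using $\sum_{t\ge0}(t+1)\gamma^t=(1-\gamma)^{-2}$. ∎

### A.3 Proof of Theorem 4.1

(i) The pathwise gradients are bounded by $\Phi$ throughout $\Theta$, so we may differentiate under the expectation. Thus $\|\theta-\hat\theta\|=\alpha\|\mathbb E[G-\hat G]\|\le\alpha\,\mathbb E\|G-\hat G\|$. Lemmas 4.1 and 4.2 give the claim.

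(ii) We have $\hat s_0=s_0$ and, for $t<H$,

$$
\|\hat s_{t+1}-s_{t+1}\|\le\|\hat f(\hat x_t)-\hat f(x_t)\|+\|\hat f(x_t)-f(x_t)\|\le L\|\hat s_t-s_t\|+\epsilon_f .
$$

Hence $\|\hat s_t-s_t\|\le\epsilon_f\sum_{n<H}L^n$ for all $t\le H$. We may therefore take $\epsilon_0=M\epsilon_f\sum_{n<H}L^n$ in (i). ∎

### A.4 Proof of Proposition 5.1

Take real states and actions, with

$$
s_0=0,\qquad f(s,a)=s+a,\qquad r(s,a)=\sin s,\qquad a=\theta+\eta,\quad\eta\sim\mathcal N(0,1),\qquad\theta_o=0 .
$$

Assumption 2 holds with $\lambda=1$. Put $\kappa=e^{-1/2}$. Since $\mathbb E\sin(y+\eta)=\kappa\sin y$,

$$
J(\theta)=(1-\gamma)\sum_{t\ge1}(\gamma\kappa)^t\sin(t\theta),\qquad
Q(s,a)=\sin s+\frac{\gamma\sin(s+a)}{1-\gamma\kappa}.
$$

The maps $f,Q,r,g$ have bounded derivatives of all orders, and $J'(0)>0$. As $\alpha\to0$,

$$
J(\theta)-J(\hat\theta)=\alpha J'(0)\,\Delta+o(\alpha),\qquad \Delta=J_H'(0)-\hat J_H'(0).
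$$

In each case it remains to choose $\hat f$ and $\hat Q$ so that $\Delta>0$.

(a) Let $H=2$, $\hat Q=Q$ and $\hat f=f+\beta$, where $\beta$ is half the period of the sine. Then $\hat a_t=a_t$ and $\hat s_t=s_t+t\beta$. The Jacobians of $f$ and $\hat f$ are the same constant, so $\epsilon_f=0$. The function $Q$ has period $2\beta$ in $s$, so $\epsilon_Q=0$. The two objectives differ only in the reward at time 1, whose sign is reversed. Thus $J_2(\theta)-\hat J_2(\theta)=2\gamma\kappa\sin\theta$, and $\Delta=2\gamma\kappa>0$.

(b) Let $H=0$, $\hat f=f$ and $\hat Q=0$. Then $\hat J_0=0$ and $J_0(\theta)=\gamma\kappa\sin\theta/(1-\gamma\kappa)$, so $\Delta=\gamma\kappa/(1-\gamma\kappa)>0$. ∎
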